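# How Many Teachers Does a Learner Need?

Claude

*Autonomous unpublished manuscript*

## Teacher-Learner Dynamics of Pie Games

### ABSTRACT

Separating teachers from learners has been proposed as a cure for the Red Queen effect. We ask how the outcome depends on the number $m$ of teachers. We study the minimal teacher-learner algorithm of Funes and Pujals, with uniform mutations in the unit disc, on symmetric planar pie games with $k\ge3$ positive slices.

With one teacher, the Red Queen effect occurs almost surely. The learner's average velocity never settles, and its distribution tends to an explicit multidimensional arcsine law. With two or more teachers, the learner almost surely locks into one of finitely many velocities. If $k=3$, all of them are winning. If $k\ge5$ and $m$ is even, at least one is losing. Thus the published claim that two teachers avoid the Red Queen effect is true for three slices and false for every game with more. We also give a five-slice game that the plain hill-climber solves and that no number of teachers solves almost surely. For odd $m\ge3$, the existence of a losing velocity in every game with $k\ge5$ is left open.

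**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search; G.3 [Probability and Statistics]: Markov processes

**General Terms:** Algorithms, Theory

**Keywords:** Coevolution, pie games, teachers, Red Queen effect, arcsine law.

## 1. INTRODUCTION

In coevolution, an individual is judged by opponents that are themselves evolving. A long series of victories can then end in a strategy that loses to its own ancestors. Watson and Pollack [11] introduced the Intransitive Numbers Game (ING) to isolate this problem, and Bucci and Pollack [3] examined its geometry.

One remedy is to evolve the opponents separately, as teachers. De Jong and Pollack [4] argued that a population of tests can reveal the underlying objectives of a problem. Funes and Pujals [5] reduced the mechanism to an algorithm with two teachers and one learner, TL(2,1). Their Theorem 11, supported by a proof sketch, states that it avoids the Red Queen effect in all pie games, a family that includes ING. Runtime analyses of coevolution, such as [2, 7], concern other algorithms on finite games. We know of no further analysis of this one.

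Why two teachers? One might be enough, and a difficult game might need many. We study every number of teachers, in symmetric planar pie games with the mutation operator of [5].

Such a game is a majority vote among $k$ linear objectives, and a teacher far from the learner enforces exactly one of them. A lone teacher keeps changing its objective (Theorem 8). Two or more teachers eventually settle on fixed objectives (Theorem 4). These form a majority when $k=3$. In a larger game, the learner can improve forever on everything its teachers test and still be outvoted. For an even number of teachers, this has positive probability in every game with $k\ge5$ (Theorem 7).

## 2. PIE GAMES AND TEACHERS

We write $B(z,r)$ for an open disc, $\|x\|$ for length and $|E|$ for area. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on the state of the algorithm.

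### 2.1 Objectives

*Definition 1.* Let $k\ge3$ be odd. Draw $k$ distinct lines through the origin, and color the $2k$ open *slices* between them alternately positive and negative. Let $C$ be the union of the positive slices. In the resulting *$k$-slice game*, $p'$ beats $p$ when $p'-p\in C$.

The negative slices make up $-C$. These are the symmetric intransitive pie games of [5].

Each line consists of two rays, and each ray borders one positive slice. Since opposite slices have opposite colors, these two positive slices lie on the same side of the line. Let $\nu_i$ be the unit normal of line $i$ pointing to that side, and let $e_i$ be a unit vector along the line. The *objectives* are $\ell_i(z)=\nu_i\cdot z$.

LEMMA 1. *The sum $\sum_i\operatorname{sign}\ell_i(z)$ equals $1$ on $C$ and $-1$ on $-C$.*

Proof. Subtract from the sum the function equal to $\pm1$ on $\pm C$. The difference has no jump across any ray, so it is constant off the lines. It is also odd, so it is zero. ∎

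Such descriptions of majority rule are familiar in spatial voting [9]. Integrating over the unit disc shows that the center of mass of [5] is a positive multiple of $\sum_i\nu_i$.

Call a set of lines *compatible* if their objectives are all positive at some point, and hence on some slice. Any two lines are compatible. By Lemma 1, the set of all $k$ lines is not. It follows that the origin is interior to the convex hull of the normals. Otherwise some nonzero vector would have all $\ell_i\ge0$, and a small perturbation would make them all positive.

### 2.2 The Algorithm

*Definition 2.* TL($m$,1) starts with a learner $L$ and teachers $T_1,\dots,T_m$ at the origin, and repeats:

1. Add to each individual an independent uniform vector in $B(0,1)$.
2. Keep the mutants $L',T'_1,\dots,T'_m$ if every $T'_j$ beats $L$ and $L'$ beats every $T'_j$. Otherwise discard them all.

For $m=2$ this is Definition 14 of [5]. We count only accepted moves, and write $L_n$ for the learner after $n$ of them.

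*Definition 3.* A run *progresses* if each learner loses to all but finitely many later ones. It is *deceived* if each learner beats all but finitely many later ones. It has the *Red Queen property* (RQ) if each learner beats infinitely many later ones.

A deceived run is RQ. If $L_n/n$ converges to a point of $C$, the run progresses. If it converges to a point of $-C$, the run is deceived.

Put $z_j=T_j-L$, $x=L'-L$ and $u_j=T'_j-L$. The move $(x,u_1,\dots,u_m)$ is legal when $\|x\|<1$ and
$$u_j\in E_j(x):=B(z_j,1)\cap C\cap(x-C)\qquad\text{for all }j.$$
It leads to the state $z'_j=u_j-x$. The accepted move is uniform on the set of legal moves, whose volume we denote by $V\le\pi^{m+1}$. This set is open and nonempty: at the start one can take $x\in C$ and $u_j=x/2$, and later one can repeat the previous move.

After a move, $z'_j\in-C$ and $u_j\in C$. By Lemma 1, some line $i$ satisfies
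$$0<\ell_i(u_j)<\ell_i(x).\tag{1}$$
We say that teacher $j$ is *attached* to such a line. Its *offset* $-\ell_i(z'_j)$ lies between $0$ and $\ell_i(x)$.

### 2.3 Lanes

The following lemma supplies legal moves near the lines.

LEMMA 2. *Let $0<\xi\le1/20$. There are $\eta\in(0,\xi)$ and, for each slice $S$, a disc $G_S\subset S\cap B(0,\xi)$, such that the lanes*
$$\Lambda_i=\{u:\ 0<\ell_i(u)<\eta,\ |e_i\cdot u|>\xi\}$$
*have these properties.*

1. *If $\ell_i>0$ on $S$, $x\in G_S$ and $u\in\Lambda_i$, then $u\in C\cap(x-C)$ and $\ell_i(u)<\ell_i(x)$.*
2. *Let $\ell_i(z)=\delta-1$ with $0<\delta\le1$. Then $B(z,1)$ cuts line $i$ in a chord of half-length $b\ge\sqrt\delta$. If $b\ge2\xi$, or if the midpoint of the chord is at least $\xi$ from the origin, then $|B(z,1)\cap\Lambda_i|\ge\eta\delta^{3/2}/4$.*

Proof. The part of each line outside $B(0,\xi)$ is at some distance $d>0$ or more from the other lines. Choose closed discs $G_S\subset S\cap B(0,\min(\xi,d/2))$. Choose $\eta<\min(\xi,d/2)$ smaller than every $|\ell_i|$ on these discs. Then $u$ and $u-x$ lie on opposite sides of line $i$, within a disc that meets no other line. This proves part 1.

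In part 2 we have $b^2=2\delta-\delta^2\ge\delta$. The disc contains the interior of the triangle with the chord as base and an apex at height $\delta$ above its midpoint. Under either hypothesis, the quarter of the chord farthest from the origin has $|e_i\cdot u|\ge\xi$. Above that quarter, a right triangle with legs $b/2$ and $\eta\delta$ fits in both the disc and the lane. ∎

## 3. DISTANT TEACHERS

Choose $R\ge10$ so that no point of norm greater than $R$ is within distance $3$ of two lines. Teacher $j$ is *distant* if $\|z_j\|>R$. It is then attached to a unique line $i$, and lies next to one of its two rays. Moreover,
$$E_j(x)=\{u\in B(z_j,1):\ 0<\ell_i(u)<\ell_i(x)\}.\tag{2}$$
So a distant teacher forces $\ell_i(L)$ to increase, and stays attached to line $i$.

*Definition 4.* An *assignment* $a=(i_1,\dots,i_m)$ is a list of compatible lines, with repetitions allowed. Its *wedge* is $\Gamma_a=\bigcap_j\{\ell_{i_j}>0\}$. Its *free chain* is the process that applies (2) to teacher $j$ with $i=i_j$, regardless of distance.

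The algorithm follows a free chain as long as all teachers are distant. Write $z_j=y_je_{i_j}-h_j\nu_{i_j}$, so that $h_j\in(0,1)$ is the offset. Put $\rho(s)=\sqrt{\max(1-s^2,0)}$ and
$$w_h(s)=\frac{\int_0^{\max(s,0)}\rho(h+t)\,dt}{\int_0^1\rho(h+t)\,dt}.$$
A move of the free chain can be drawn in three stages:

1. Draw $x\in B(0,1)$ with density proportional to $\prod_jw_{h_j}(\ell_{i_j}(x))$.
2. Draw each $t_j=\ell_{i_j}(u_j)$ with density proportional to $\rho(h_j+t)$ on $(0,\ell_{i_j}(x))$. The new offset is $\ell_{i_j}(x)-t_j$.
3. Draw each teacher's step along its line uniformly between $\pm\rho(h_j+t_j)$. The increment of $y_j$ is this step minus $e_{i_j}\cdot x$.

The function $w_h$ is concave on $[0,1]$, so $s\le w_h(s)\le1$ there. The density of $x$ on $\Gamma_a\cap B(0,1)$ is therefore at least $\pi^{-1}\prod_j\ell_{i_j}(x)$. In particular, whatever the offsets,
$$\mathbb P(\|x\|<1/4)\ge c.\tag{3}$$

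The offsets form a Markov chain. After a step with $\|x\|<1/4$ they are all below $1/4$. From such offsets, $(x,t_1,\dots,t_m)$ has density at least $c$ on the fixed set $\{\|x\|<1/4,\ 0<t_j<\ell_{i_j}(x)\}$. The offset chain thus satisfies Doeblin's condition in two steps. It has a unique stationary law and converges to it at a uniform geometric rate. Consequently, if $P$ is its transition operator and $F$ is bounded with stationary mean $\bar F$, the Poisson equation $\chi-P\chi=F-\bar F$ has a bounded solution.

Let $v_a\in\Gamma_a$ be the stationary mean of $x$. Applying the Poisson equation to the conditional mean increments gives
$$L_n-L_0=nv_a+M_n+O(1),\qquad y_j(n)-y_j(0)=-n\,e_{i_j}\cdot v_a+M^j_n+O(1).\tag{4}$$
Here $M$ and $M^j$ are martingales with bounded increments, and all bounds are uniform in the initial state.

*Definition 5.* Teacher $j$ is *neutral* if $e_{i_j}\cdot v_a=0$, and *trailing* if $y_j\,(e_{i_j}\cdot v_a)<0$. An assignment is *stable* if it has no neutral teacher.

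The normals used by an assignment lie in an open half-plane. If there are at least two, we call the outermost two, and their lines, *extreme*.

LEMMA 3. *The free chain has the following properties.*

1. *Almost surely $L_n/n\to v_a$.*
2. *If $a$ uses one line, $v_a$ is a positive multiple of its normal. Otherwise $v_a$ is a combination of the two extreme normals with positive coefficients.*
3. *If $a$ puts $m/2$ teachers on each of two lines $i,i'$, then $v_a$ is a positive multiple of $\nu_i+\nu_{i'}$.*
4. *If teacher $j$ is neutral, $y_j$ is almost surely unbounded above and below.*
5. *There is $R_1>R+10$ with this property: if all teachers start at distance at least $R_1$, then with probability at least $1/2$ no initially trailing teacher ever comes within $R+4$ of the learner.*

Proof. Part 1 follows from (4). Part 5 follows from (4) and Azuma's inequality, summed over $n$. Part 3 and the one-line case of part 2 follow from reflection symmetry and the uniqueness of the stationary law.

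For the rest of part 2, let $\nu_p,\nu_q$ be the extreme normals. Orient $e_p$ so that $e_p\cdot\nu_i>0$ for all other lines used. Reflect a point $x$ with $e_p\cdot x>0$ in the axis spanned by $\nu_p$. This preserves $\|x\|$ and $\ell_p(x)$, and decreases the other objectives used, so it cannot increase the density of $x$. It also sends the points of $\Gamma_a$ near $e_p/2$ outside $\Gamma_a$. Hence $e_p\cdot v_a>0$, which says that the coefficient of $\nu_q$ is positive. Exchange $p$ and $q$ for the other coefficient.

For part 4, stage 3 contributes $\rho(h_j+t_j)^2/3$ to the conditional variance of each increment of $M^j$. This has positive stationary mean, so the conditional variances have an infinite sum almost surely. A martingale with bounded increments and this property is unbounded in both directions. ∎

By part 2, assignments with one line are unstable and those with exactly two lines are stable. A teacher on an extreme line is never neutral.

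## 4. DO THE TEACHERS SETTLE?

THEOREM 4. *Let $m\ge2$. In every $k$-slice game, almost surely all teachers of TL($m$,1) are distant from some time on. Their final assignment $a$ is stable, and $L_n/n\to v_a$. Every stable assignment occurs with positive probability.*

*For $m=2$, the possible limiting directions are exactly those of the vectors $\nu_i+\nu_{i'}$ with $i\ne i'$.*

The proof uses two lemmas, which also hold for $m=1$.

### 4.1 No Jamming

Teachers close to the learner can make conflicting demands and leave it very little room. We must exclude runs in which the learner is forced into steps ever closer to the maximal length.

LEMMA 5. *There is $\varepsilon_0\in(0,1/2)$ such that, almost surely, infinitely many learner steps have length at most $1-\varepsilon_0$.*

Proof. Consider a move $(x,u_1,\dots,u_m)$. For $u\in C\cap(x-C)$ put
$$\delta(u)=\max\{1+\ell_i(u-x):\ 0<\ell_i(u)<\ell_i(x)\}\in(0,1).$$
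Let $V'$ be the volume of legal moves in the resulting state.

*Step 1: we have $V'\ge c\prod_j\delta(u_j)^{3/2}$.*

Choose $\theta>0$ so that no unit vector has $|\ell_i|\le\theta$ for two different $i$. The set
$$I=\{i:\ \ell_i(x)>-\theta\|x\|\}$$
is compatible. Indeed, at most one of its objectives fails to be positive at $x$, and adding $\theta\|x\|\nu_i$ to $x$ repairs that one without changing the other signs.

Use lanes with a small $\xi$, depending only on the game. By Lemma 2(1), it suffices to find for each $z=u_j-x$ a line $i\in I$ with
$$|B(z,1)\cap\Lambda_i|\ge c\,\delta(u_j)^{3/2}.$$

Let line $p$ attain the maximum in $\delta(u_j)$. It belongs to $I$, and it works whenever Lemma 2(2) applies to it. Otherwise the chord has half-length less than $2\xi$ and midpoint within $\xi$ of the origin. Then $\delta(u_j)<4\xi^2$ and $z=-\nu_p+O(\xi)$. Since $\ell_p(x)>1-4\xi^2$, also $x=\nu_p+O(\xi)$.

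The negative slice containing $z$ has a bounding line $q\ne p$, and $\ell_q(z)<0$. Hence $\ell_q(x)\ge-O(\xi)$, so $q\in I$ for small $\xi$. Moreover $|\ell_q(z)|\le|\nu_p\cdot\nu_q|+O(\xi)$ is bounded away from $1$. For small $\xi$, Lemma 2(2) therefore applies to $q$ and gives an area of at least $c$.

*Step 2: for $E=E_j(x)$ and all $t>0$,*
$$|\{u\in E:\delta(u)<t\}|\le Kt\,|E|^{1/3}.\tag{5}$$

Since $|E|\le\pi$, we may assume $t<1/4$. If $\delta(u)<t$, some $i$ satisfies $\ell_i(x)>3/4$ and $0<\ell_i(u)<t$. The set $E$ is a union of at most $k^2$ convex pieces
$$Q=B(z_j,1)\cap S\cap(x-S'),$$
where $S,S'$ are positive slices. Fix such an $i$ and $Q$, and put $Q_t=Q\cap\{0<\ell_i<t\}$. Let $\lambda\le2$ be the length of its projection on line $i$, so that $|Q_t|\le\lambda t$. Let $K_0$ be a large constant.

If $\lambda\le K_0t$, then $|Q_t|\le(K_0t^2)^{2/3}|E|^{1/3}$, which suffices.

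Otherwise, take two points of $Q_t$ whose projections are at least $\lambda/2$ apart, and let $o$ be their midpoint. For large $K_0$, every objective other than $\ell_i$ differs by at least $c\lambda$ at these two points. So $o$ is at least $c\lambda$ from each straight side of $Q$ not parallel to line $i$. The parallel sides lie on $\ell_i=0$ or on $\ell_i=\ell_i(x)>3/4$. Finally, $o$ is at least $\lambda^2/32$ from the circle bounding $B(z_j,1)$.

It follows that $o+c\lambda^2\nu_i\in Q$. With the two chosen points, this spans a triangle in $Q$ of area at least $c\lambda^3$. Hence $\lambda\le K|E|^{1/3}$, which proves (5).

*Step 3: long steps increase the available volume.*

For $u$ uniform in $E$, (5) gives $\mathbb P(\delta(u)<t)\le Kt|E|^{-2/3}$. Integrating yields $\mathbb E\,\delta(u)^{-3/4}\le K|E|^{-1/2}$.

The step $x$ has density $\Phi(x)/V$, where $\Phi(x)=\prod_j|E_j(x)|$. Given $x$, the $u_j$ are independent and uniform in $E_j(x)$. Step 1 now gives
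$$\mathbb E[(V')^{-1/2}\mid x]\le K\Phi(x)^{-1/2}.$$
Let $A$ be the annulus $1-\varepsilon_0<\|x\|<1$. By the Cauchy–Schwarz inequality,
$$\mathbb E[(V')^{-1/2}\mathbf 1_{x\in A}]\le\frac KV\int_A\Phi^{1/2}\le K|A|^{1/2}V^{-1/2}\le\tfrac12V^{-1/2}$$
for small $\varepsilon_0$. Iterate this bound, and recall that all volumes are at most $\pi^{m+1}$. The probability that the next $N$ steps all lie in $A$ is at most $2^{-N}(\pi^{m+1}/V)^{1/2}$, which tends to zero. ∎

### 4.2 Steering

LEMMA 6. *Suppose the last learner step had length at most $1-\varepsilon_0$, and teacher $j$ is attached to line $i_j$. Give each teacher a target ray, subject to two conditions:*

- *the lines $i_j$ and the target lines together are compatible;*
- *a teacher with $\|z_j\|>R+10$ has its present ray as target.*

*With probability at least $c$, after a bounded number of moves, every teacher is attached to its target ray at distance at least $R_1$.*

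Proof. Use lanes with $\xi=\min(\sqrt{\varepsilon_0}/2,\,1/20)$. Choose a slice $S$ on which all the objectives involved are positive. We consider only moves with $x\in G_S$ and with each $u_j$ in one of the corresponding lanes.

The offsets are at most $1-\varepsilon_0$. By Lemma 2(2), each teacher can enter $\Lambda_{i_j}$ through a set of area at least $c$. After each such move, the next mutation disc contains $B(u_j,0.9)$.

Each lane has two halves, one along each ray, and every half begins within $0.1$ of the origin. A teacher can therefore advance about $1/4$ along its half-lane in either direction. When within $0.4$ of the origin, it can jump to the beginning of any other permitted half-lane. Each of these options has area at least $c$.

Move the teachers that must change rays inward, and transfer them. Move all teachers outward thereafter. This takes a bounded number of moves, each of probability at least $c^m|G_S|/\pi^{m+1}$. ∎

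From the initial state, the first move can enter any compatible lanes. The same construction thus reaches any compatible choice of rays with positive probability.

### 4.3 Locking In

Proof of theorem 4. Let $\mathcal D$ be the event that all teachers are eventually distant forever. On $\mathcal D$, the run eventually follows a free chain. By Lemma 3(1) and 3(4), its assignment is almost surely stable and $L_n/n\to v_a$.

We show that $\mathcal D$ has conditional probability at least $c$ after every step of length at most $1-\varepsilon_0$. Lemma 5 and Lévy's zero-one law then give $\mathbb P(\mathcal D)=1$.

After such a step, the lines to which the teachers are attached are compatible, by (1). Use Lemma 6 to move all teachers to distance at least $R_1$ on those lines. This begins the first *round*.

A round ends when some teacher comes within $R+4$. If it never ends, $\mathcal D$ holds. By Lemma 3(5), with probability at least $1/2$ it either never ends or is ended by a teacher $j$ that is not trailing.

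In the latter case all teachers are still farther than $R+2$, since a move changes each $z_j$ by less than $2$. By (3), with probability at least $c$ the next step is short. Lemma 6 then lets us begin a new round, with the other teachers on their present rays and teacher $j$ placed as follows.

1. If $j$ is not neutral, put it on the trailing ray of its own line.
2. If $j$ is neutral and only one line is used, put it on another line.
3. If $j$ is neutral and several lines are used, put it on an extreme line.

All three choices respect compatibility. Case 2 produces a two-line assignment, after which only case 1 can occur. Case 3 reduces the number of teachers on non-extreme lines. So cases 2 and 3 occur at most $m$ times in total. While the assignment is unchanged, case 1 occurs at most $m$ times, since it increases the number of trailing teachers.

This procedure has at most $(m+1)^2$ rounds, so $\mathcal D$ has conditional probability at least $c$.

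Finally, given a stable assignment, steer the teachers from the initial state to its trailing rays. By Lemma 3(5), they remain distant forever with probability at least $1/2$. The statement for $m=2$ follows from Lemma 3(2) and 3(3). ∎

## 5. PROGRESS OR DECEPTION?

THEOREM 7.

1. *In every three-slice game and for every $m\ge2$, TL($m$,1) progresses almost surely.*
2. *In every $k$-slice game with $k\ge5$ and for every even $m$, TL($m$,1) is deceived with positive probability.*
3. *There is a five-slice game in which the hill-climber C(1+1), which accepts a mutant when it beats its parent, progresses almost surely, while TL($m$,1) is deceived with positive probability for every $m\ge2$.*

Proof. Let $k=3$. A stable assignment uses exactly two lines, because the three together are not compatible. For the same reason, the third line misses the wedge. By Lemma 1 the wedge is a positive slice, so $v_a\in C$. Theorem 4 gives part 1.

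Now let $k\ge5$. Choose a slice of maximal angle $\alpha$. Opposite slices have equal angles, so we may choose a negative one. Its two neighbors are positive, with angles $\alpha_-,\alpha_+\in(0,\alpha]$.

Any $k$ consecutive slices have total angle $\pi$, so these three have total angle less than $\pi$. Together they form the wedge $\{\ell_i>0,\ \ell_{i'}>0\}$ of their two outer boundary lines. The bisector of this wedge is $\nu_i+\nu_{i'}$. It lies inside the middle slice, because
$$|\alpha_+-\alpha_-|<\alpha.$$
Put $m/2$ teachers on each of these two lines. This assignment is stable, and $v_a\in-C$ by Lemma 3(3). Theorem 4 gives part 2.

For part 3, take the lines at angles $\pi/4,\ 3\pi/8,\ \pi/2,\ 5\pi/8,\ 3\pi/4$, and let the slice $(-\pi/4,\pi/4)$ be positive. The normals have angles $-\pi/4,\ 7\pi/8,\ 0,\ 9\pi/8,\ \pi/4$. Their sum is
$$\big(1+\sqrt2-2\cos(\pi/8),\ 0\big)\in C.$$
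The accepted steps of C(1+1) are independent, with mean a positive multiple of this vector. So it progresses, by the strong law of large numbers.

On the other hand, the normals at angles $7\pi/8$ and $9\pi/8$ both lie in the negative slice $(3\pi/4,5\pi/4)$. By Lemma 3(2), every assignment using exactly these two lines has $v_a\in-C$. ∎

### 5.1 Comments

The proof sketch in [5] has two distant teachers confining the learner to a single positive slice. They confine it only to a wedge, and for $k\ge5$ some wedges contain negative slices. In the regular five-slice game, for example, five of the ten limiting directions of TL(2,1) are losing.

ING is the three-slice game with objectives proportional to the first coordinate, the second coordinate, and minus their sum. Theorem 7 confirms that two teachers solve it. The limiting direction is $45^\circ$, $157.5^\circ$ or $292.5^\circ$, each with positive probability. Along the last two, the learner eventually beats each of its ancestors while the sum of its coordinates tends to $-\infty$.

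## 6. A SINGLE TEACHER

A lone distant teacher is always neutral. It drives the learner along one normal, wanders back, and may then choose another.

THEOREM 8. *Consider TL(1,1) in any $k$-slice game. Let $Z_1,\dots,Z_k$ be independent standard normal variables, and put*
$$\Theta_i=\frac{Z_i^{-2}}{\sum_lZ_l^{-2}},\qquad v=\frac{5(9\pi^2+16)}{64(15\pi-32)}\approx0.5415.$$

1. *$L_n/n$ converges in distribution to $v\sum_i\Theta_i\nu_i$.*
2. *Almost surely, the accumulation points of $L_n/n$ fill the polygon with vertices $v\nu_1,\dots,v\nu_k$.*
3. *Almost surely, the run is RQ.*

The law of $\Theta$ is the multidimensional arcsine law of Barlow, Pitman and Yor [1], which extends work of Lamperti [6]. We identify it by the double Laplace transform method, as used by Sera and Yano [10]. What is particular to our algorithm is that all objectives receive equal weight, however unequal the slices are.

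Proof. *Step 1: recurrence.* After the first move, the state $z$ lies in
$$X=\{z\in-C:\ B(z,1)\cap C\ne\emptyset\}.$$
We count time from that move and write $z_n$ for the state. Its transition operator $P$ has density $\kappa(z,z')/V(z)$, where
$$\kappa(z,z')=|C\cap B(z,1)\cap B(z',1)|.$$
Since $\kappa$ is symmetric, the measure $\mu(dz)=V(z)\,dz$ is invariant. It is finite on bounded sets. It is infinite in total, because for a distant teacher $V$ depends only on the offset.

Let $U=B((R+1)e_1,1/4)\cap\{\ell_1<0\}$. Then $\kappa\ge c$ on $U\times U$. After any step of length at most $1-\varepsilon_0$, the chain reaches $U$ with probability at least $c$. If $\|z\|\le R+10$, use the lane moves of Lemma 6. Otherwise wait for the teacher to return, by Lemma 3(4), then use (3) and the lane moves. By Lemma 5 and Lévy's zero-one law, $U$ is visited infinitely often from every starting state. The chain is therefore Harris recurrent.

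For such a chain, shift-invariant events have probability zero or one. Moreover,
$$\frac{\sum_{s<n}f(z_s)}{\sum_{s<n}g(z_s)}\to\frac{\mu(f)}{\mu(g)}\quad\text{almost surely}$$
for $\mu$-integrable $f,g$ with $\mu(g)\ne0$ [8, Theorem 17.3.2]. As $\mu$ is infinite, the time spent in the bounded set $X_0=X\cap B(0,R+10)$ is almost surely $o(n)$.

*Step 2: the rays have equal weights.* For each of the $2k$ rays $r$, let $f_r(z)=\max(y-R-4,0)$ when the teacher is distant on that ray with outward coordinate $y$. Put $f_r=0$ elsewhere, and let $\mathbf 1_r$ be the indicator of $f_r>0$.

Given the offset, the increment of $y$ is symmetric and smaller than $2$ in absolute value. So $g_r=Pf_r-f_r$ is nonnegative, bounded, and supported on the part of ray $r$ where $|y-R-4|\le2$. There the transition rule and $\mu$, written in the coordinates $(y,h)$, are the same for all rays. Hence $\mu(g_r)$ is positive and independent of $r$.

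Put $A_r(n)=\sum_{s<n}g_r(z_s)$. Then $f_r(z_n)-A_r(n)$ is a martingale with bounded increments. Just after each increase of $A_r$ we have $f_r\le4$. Thus $A_r(n)$ is at most $4$ plus the running maximum of the absolute value of this martingale, and Doob's inequality gives $\mathbb EA_r(n)^2\le Kn$. Since $A_r(n)/A_{r'}(n)\to1$ almost surely, uniform integrability yields
$$\mathbb E|A_r(n)-A_{r'}(n)|=o(\sqrt n).\tag{6}$$

*Step 3: occupation times.* Let $N_i(n)$ count the times $s<n$ at which $f_r(z_s)>0$ for a ray $r$ of line $i$. Fix $q>0$ and $p_1,\dots,p_k\ge0$. Put $\lambda_i=q+p_i$, and write $\lambda_r=\lambda_i$ for both rays of line $i$. Let $\lambda(z)=\lambda_r$ where $f_r>0$, and $\lambda(z)=q$ elsewhere. For $\varepsilon>0$ and bounded $H$, define
$$W_n=\exp\Big(-\varepsilon^2\sum_{s<n}\lambda(z_s)\Big),\qquad\langle H\rangle=\varepsilon^2\,\mathbb E\sum_{n\ge0}W_nH(z_n).$$
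As $\varepsilon\to0$, we have $\langle1\rangle=O(1)$ and $\langle\mathbf 1_{X_0}\rangle\to0$. Telescoping gives
$$\langle e^{-\varepsilon^2\lambda}PH-H\rangle=-\varepsilon^2\,\mathbb EH(z_0).\tag{7}$$
Taking $H=1$ shows that $\langle\lambda\rangle\to1$.

Let $\sigma^2(h)$ be the conditional variance of the increment of $y$, and let $\bar\sigma^2>0$ be its stationary mean in the free chain. Put $c_r=\sqrt{2\lambda_r}/\bar\sigma$ and $F=\exp(-\varepsilon c_rf_r)$. For $H=1-F$, Taylor expansion gives
$$e^{-\varepsilon^2\lambda}PH-H=\varepsilon c_rg_r-\varepsilon^2\lambda_r\Big(1+\frac{\sigma^2(h)-\bar\sigma^2}{\bar\sigma^2}F\Big)\mathbf 1_r+O(\varepsilon^2\mathbf 1_{X_0}+\varepsilon^3).\tag{8}$$

The term containing $\sigma^2(h)-\bar\sigma^2$ averages out. To see this, let $\chi$ be a bounded solution of the Poisson equation for $\sigma^2(h)$, and put $\tilde H=\chi(h)F\mathbf 1_r$. Then
$$\tilde H-P\tilde H=(\sigma^2(h)-\bar\sigma^2)F\mathbf 1_r+O(\varepsilon+\mathbf 1_{X_0}),$$
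while (7) gives $\langle\tilde H-P\tilde H\rangle=O(\varepsilon^2)$.

Since $f_r(z_0)=0$, substituting (8) into (7) now yields
$$c_r\,\varepsilon^{-1}\langle g_r\rangle=\lambda_r\langle\mathbf 1_r\rangle+o(1).$$
We have $0\le W_n-W_{n+1}\le K\varepsilon^2e^{-q\varepsilon^2n}$. Summation by parts and (6) therefore give $\varepsilon^{-1}\langle g_r-g_{r'}\rangle\to0$. So, up to $o(1)$, the numbers $\langle\mathbf 1_r\rangle$ are proportional to $\lambda_r^{-1/2}$. Together with $\langle\lambda\rangle\to1$, this proves
$$\int_0^\infty e^{-qt}\,\mathbb E\exp\Big(-\varepsilon^2\sum_ip_iN_i(\lfloor t/\varepsilon^2\rfloor)\Big)dt=\langle1\rangle+o(1)\longrightarrow\frac{\sum_i\lambda_i^{-1/2}}{\sum_i\lambda_i^{1/2}}.$$

The limit equals $\int_0^\infty e^{-qt}\,\mathbb E\exp(-t\sum_ip_i\Theta_i)\,dt$ [10, Proposition 2.6]. For nonnegative nonincreasing functions of $t$, convergence of Laplace transforms implies pointwise convergence at continuity points of the limit [10, Lemma 3.2]. Taking $t=1$, we conclude that $(N_i(n)/n)_i$ converges in distribution to $\Theta$.

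*Step 4: the learner.* In the free chain, the stationary density of the old offset $h$, the value $t=\ell_i(u)$ and the new offset $h'$ is proportional to $\rho(h+t)\rho(t+h')$ on the positive octant. The learner advances by $t+h'$ along $\nu_i$. With $\Psi(t)=\int_t^1\rho$, its mean speed is
$$\frac{\frac13\int_0^1\Psi\rho^3}{\int_0^1\Psi^2}=\frac{\frac13\big(\frac{3\pi^2}{128}+\frac1{24}\big)}{\frac23\big(\frac\pi4-\frac8{15}\big)}=v.$$

Apply the Poisson equation as in (4). The difference $L_n-v\sum_iN_i(n)\nu_i$ is a martingale with bounded increments, plus an error bounded by a constant times one plus the number of visits to $X_0$. It is thus $o(n)$ almost surely. This proves part 1, and shows that all accumulation points lie in the polygon.

The law of $\Theta$ has full support in the simplex. So for any open disc meeting the polygon, there is positive probability that $v\sum_iN_i(n)\nu_i/n$ has an accumulation point in its closure. This event is shift-invariant, so it has probability one. Countably many discs give part 2.

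By Section 2.1, the polygon contains a neighborhood of the origin, and hence points of the open set $-C$. For every $j$, it follows that $L_n-L_j\in-C$ infinitely often. This is part 3. ∎

The mean of the limit law is $(v/k)\sum_i\nu_i$, a positive multiple of the center of mass. On average, one teacher leads the learner in the same direction as the hill-climber, but no individual run keeps that direction.

## 7. CONCLUSIONS

For symmetric planar pie games with uniform disc mutations, the number of teachers and the number of slices play different roles. The number of teachers decides whether the learner settles on a direction: one teacher almost surely fails to make it do so, and two or more almost surely succeed. For an even number of teachers, the number of slices decides whether that direction is certain to be winning. It is certain for three slices, and for no game with more.

Adding teachers does not remove this difficulty, because nothing in the algorithm makes them specialize in different objectives. Many teachers can settle on just two lines and never notice the others.

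One case remains. For odd $m\ge3$ and $k\ge5$, Theorem 4 reduces the outcome to a finite list of velocities, and Theorem 7(3) shows that this list can contain a losing one. We expect that it always does. Our proof for even $m$ divides the teachers equally between two lines, and we have not bounded the effect of one extra teacher.
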